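# Minimum spectral norm solution in teacher-student setting: memorization instead of specialization on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An over-parameterized network can fit its training set in many ways. The usual explanation of why it generalizes is that training selects a fit of small norm. The *teacher-student* setting allows this explanation to be tested exactly. For planar inputs, Song and Lee [2022] showed that three training inputs in each linear sector of the teacher force the minimum $l_2$ norm student to *specialize*: its neurons align with the teacher's, and its test error is zero.

The $l_2$ norm belongs to SGD with weight decay. The Muon optimizer [Jordan et al., 2024] instead controls the *spectral* norm of each weight matrix [Chen et al., 2025], [Fan et al., 2025]. Does minimizing this norm also identify the teacher?

We show that it does not, and that for deep students it gives almost no reduction in sample complexity. We consider a fixed one-hidden-layer ReLU teacher, $n$ Gaussian inputs in dimension $d$, and a bias-free ReLU student with a fixed number $L$ of hidden layers of width $m$. Both $d$ and $m$ must exceed a power of $\log(nd)$. With high probability, every interpolating student of minimum spectral norm behaves as follows. Here $\ll$ and $\gg$ hide logarithmic factors, and $\varepsilon>0$ is any constant.

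| Hidden layers | Asymptotically no better than a constant predictor if | Vanishing test error if |
|---|---|---|
| $L=1$ | $n\ll d\min(m,d)$ | $n\gg d\min(m,d)$ |
| $L=2$ | $n\ll md$ | $n\gg md$ |
| $L=3$ | $n\ll md$ | $n\gg md+m^2$ |
| $L\ge4$ | $n\le(md+m^2)^{1-\varepsilon}$ | $n\gg md+m^2$ |

Thus, from four hidden layers on, the student needs almost as many samples as it has parameters, even when the teacher is a single neuron. The minimum $l_2$ norm student needs only $n\gg d$, at every width.

For one hidden layer we also find the learning curve. If $n\ge d^2$ and $m\gg n/d$, the mean squared test error is $(d^2/n)^2$ up to logarithmic factors. Exact recovery also fails for every Schatten $p$-norm with $p>2$, provided that the student is wide enough and two input directions are unused by the teacher.

These results concern global minimizers of the norm. We make no claim about the trajectory of any optimizer.

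## 2 Related Works

Positive results on teacher recovery use the $l_2$ norm or the equivalent variation norm. Besides Song and Lee [2022], Akiyama and Suzuki [2021] treated orthogonal teachers, and Wang et al. [2022] gave isometry conditions for exact recovery. Our warm up uses a dual certificate built from Hermite polynomials, as in Zhou and Ge [2024].

Spectral norms enter the generalization bound of Bartlett et al. [2017], together with a second norm. It is known that they do not give width-independent capacity bounds on their own [Golowich et al., 2018], [Neyshabur et al., 2018], [Vardi et al., 2022]. Those lower bounds concern an entire norm ball on chosen inputs, and do not determine what the minimizer does on random inputs labelled by a simple teacher. Dragutinović et al. [2026] showed that Muon can lose the simplicity bias of gradient descent, and Braun et al. [2026] studied overfitting of spectral gradient descent. We know of no earlier sample thresholds or learning curves for minimum spectral norm ReLU interpolation. The underlying effect, in which irrelevant features fit the labels more cheaply than the true ones, is familiar in linear regression [Muthukumar et al., 2020].

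The closest work in technique is Bubeck et al. [2020], who approximately memorize polynomially many points with nearly optimal total weight. We borrow their label-dependent perturbation of a random neuron, their iteration on residuals, and their kernel construction. Our one-layer construction also controls the spectral norm and fits exactly. Yun et al. [2019] memorize with width of order $\sqrt n$, without norm control. Bubeck and Sellke [2021] related the number of parameters to the Lipschitz constant of an interpolator. We need to bound the product of the layer norms, which can be much larger than that constant. To do so at width near $\sqrt n$, we use the classical local decoder of Reed–Muller codes; see Yekhanin [2012].

## 3 Problem Settings

The inputs $x_1,\dots,x_n$ are independent samples from $N(0,I_d)$, with $n,d\ge2$. The labels are $y_i=f^*(x_i)$, where the *teacher* is

$$f^*(x)=\sum_{k=1}^{m_0}c_k\,\sigma(\langle u_k,x\rangle),\qquad \sigma(t)=\max\{t,0\}. \tag{1}$$

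Here $c_k\ne0$, and the $u_k$ are unit vectors with $u_k\ne\pm u_l$ for $k\neq l$. Their span is $U$, of dimension $r$. No orthogonality is assumed.

The *student* has $L$ hidden layers of width $m\ge m_0$:

$$f(x;\theta)=a^\top\sigma(B_L\,\sigma(\cdots\sigma(B_1x))),\qquad N_p(\theta)=|a|\prod_{l=1}^L\|B_l\|_p. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm and $\|B\|_p$ for the Schatten norm, that is, the $l_p$ norm of the singular values. A *minimum $N_p$ solution* is

$$\hat\theta\in\arg\min_\theta N_p(\theta)\quad\text{s.t. } f(x_i;\theta)=y_i,\quad i=1,\dots,n. \tag{3}$$

Layers can be rescaled against each other, so a minimizer exists by compactness. For the same reason, $p=2$ selects the same functions as the $l_2$ norm of $\theta$, and $p=\infty$ selects the same functions as the largest spectral norm of a layer. The teacher is feasible after adding identity layers, so $N_p(\hat\theta)$ is bounded independently of $n,d,m$.

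For functions, $\|\cdot\|$ is the $L^2(N(0,I_d))$ norm. The test error is $\mathrm{err}(\theta)=\|f(\cdot;\theta)-f^*\|$. The best constant predictor has error $s^*=\sqrt{\mathrm{Var}\,f^*}>0$.

Put $\ell=\log(nd)$. Constants $C,c>0$ may change from line to line. They may depend on the $c_k$, on the inner products $\langle u_k,u_l\rangle$, and on the fixed parameters $L,p,A,\varepsilon$, but never on $n,d,m$. The condition $d\ge\ell^C$ allows $n$ up to $\exp(d^c)$, and it lets us assume that $\ell$ is large. *With high probability* means with probability at least $1-C/(nd)$.

We use standard Gaussian and scalar concentration inequalities freely. We also use the matrix Chernoff bounds [Tropp, 2015, Theorem 5.1.1]: if $X$ is a sum of independent positive semidefinite $D\times D$ matrices of spectral norm at most $R$, and $\mu=\lambda_{\min}(\mathbb EX)$, then

$$\mathbb E\|X\|_\infty\le C(\|\mathbb EX\|_\infty+R\log 2D),\qquad \mathbb P(\lambda_{\min}(X)\le\mu/2)\le De^{-\mu/(8R)}. \tag{4}$$

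## 4 Warm up: specialization with zero population risk

In this section $L=1$ and $2<p\le\infty$. We put $\gamma=p/(p-2)$, with $\gamma=1$ for $p=\infty$. We show that $N_p$ does select the teacher when the whole input distribution is observed. The failures proved later are therefore caused by the finite sample.

**Definition 4.1.** *For a unit vector $w$, let $\delta(w)$ be its distance to $\{\pm u_1,\dots,\pm u_{m_0}\}$. For a neuron $(a_j,b_j)$ with $b_j\neq0$, put $\mu_j=|a_j||b_j|$ and $w_j=b_j/|b_j|$. The student is* condensed *if $\delta(w_j)=0$ whenever $\mu_j>0$.*

For $P\succeq0$, write $|w|_P=\sqrt{w^\top Pw}$. The Cauchy–Schwarz and Hölder inequalities give

$$\sum_j\mu_j|w_j|_P\le|a|\sqrt{\operatorname{tr}(PB_1^\top B_1)}\le N_p(\theta)\,\|P\|_\gamma^{1/2}. \tag{5}$$

**Proposition 4.2.** *There are $N^*>0$ and a matrix $P\succeq0$ supported on $U$, both independent of $d$, with $\|P\|_\gamma=1$ and $|u_k|_P>0$ for all $k$, such that the following hold.*

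1. *After rescaling its neurons, the teacher has $N_p=N^*$.*
2. *Every student satisfies, for all $0\le\tau\le1$,*

$$\frac14\sum_j\mu_j\sqrt{|w_j|_P^2+\tau}\;\delta(w_j)^2\le N_p(\theta)(1+r\tau+d\tau^\gamma)-N^*+C\,\mathrm{err}(\theta). \tag{6}$$

3. *Among students with zero population risk, the minimum of $N_p$ is $N^*$, and every minimizer is condensed.*

**Proof:** Write the teacher with $b_k=\sqrt{s_k}\,u_k$ and $a_k=c_k/\sqrt{s_k}$, and let $S=\sum_ks_ku_ku_k^\top$. The convex function $\sum_kc_k^2/s_k+\|S\|_{p/2}$ attains its minimum on $(0,\infty)^{m_0}$. At the minimum, some subgradient $P$ of the norm at $S$ satisfies $|u_k|_P^2=c_k^2/s_k^2$ for all $k$. Since $S\succeq0$ is nonzero, this subgradient is positive semidefinite and supported on $U$, with $\|P\|_\gamma=1$ and $\operatorname{tr}(PS)=\|S\|_{p/2}$. Hence

$$|a|^2=\|B_1\|_p^2=\sum_k|c_k||u_k|_P=:N^*,$$

which proves part 1.

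For part 2, let $\rho_{kl}=\langle u_k,u_l\rangle$ and define

$$q(t)=t^{2M+1}R(t),\qquad R(t)=\prod_{k<l}\Big(\frac{t^2-\rho_{kl}^2}{1-\rho_{kl}^2}\Big)^2.$$

We claim that, for a large constant $M$ and all unit $w$,

$$\sum_k|q(\langle w,u_k\rangle)|\le1-\delta(w)^2/4. \tag{7}$$

By symmetry, assume $\delta:=\delta(w)=|w-u_k|$. Then $\langle w,u_k\rangle=1-\delta^2/2\ge0$. As $R(t)\le1+C(1-t)$ on $[0,1]$, the $k$-th term is at most $e^{-(2M+1-C)\delta^2/2}\le1-\delta^2/3$ for large $M$.

For $l\ne k$ we have $|w\pm u_l|\ge|u_k\pm u_l|/2$, so $|\langle w,u_l\rangle|\le t_0$ for a constant $t_0<1$. Also $|\langle w,u_l\rangle-\rho_{kl}|\le\delta$, and $R$ has a double zero at $\rho_{kl}$. Thus the $l$-th term is at most $Ct_0^{2M}\delta^2$, with $C$ independent of $M$. This proves (7).

Now set

$$\eta(w)=\sum_k\operatorname{sign}(c_k)\frac{\langle Pu_k,w\rangle}{|u_k|_P}\,q(\langle w,u_k\rangle).$$

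Then $\eta(u_k)=\operatorname{sign}(c_k)|u_k|_P$, and $|\eta(w)|\le|w|_P(1-\delta(w)^2/4)$ for unit $w$.

The function $\eta$ is an even polynomial on $U$, so it is a linear combination of even powers $\langle u,w\rangle^j$ with unit $u\in U$. For the Hermite polynomial $He_j$ and unit $w$,

$$\mathbb E[He_j(\langle u,x\rangle)\sigma(\langle w,x\rangle)]=\alpha_j\langle u,w\rangle^j,$$

where $\alpha_j\ne0$ for even $j$. Therefore $\eta(w)=\mathbb E[\lambda(x)\sigma(\langle w,x\rangle)]$ for a polynomial $\lambda$ on $U$ that does not depend on $d$. In particular $\mathbb E[\lambda f^*]=N^*$, and

$$N^*-\|\lambda\|\,\mathrm{err}(\theta)\le\mathbb E[\lambda f]\le\sum_j\mu_j|w_j|_{P+\tau I}\,(1-\delta(w_j)^2/4).$$

Apply (5) to $P+\tau I$. Splitting $I$ between $U$ and $U^\perp$ gives $\|P+\tau I\|_\gamma\le1+r\tau+d\tau^\gamma$, and (6) follows.

For part 3, taking $\tau=0$ shows that the minimum is $N^*$. At a minimizer, divide (6) by $\sqrt\tau$ and let $\tau\to0$. This gives $\sum_j\mu_j\delta(w_j)^2=0$. □

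## 5 Main result: minimum spectral norm solution with zero empirical risk

Put $n_1=d\min(m,d)$, and $n_L=md+(L-2)m^2$ for $L\ge2$.

**Theorem 5.1.** *Fix the teacher, $L\ge1$, $A\ge1$ and $0<\varepsilon<1$. There is $C$ such that, if $\min(d,m)\ge\ell^C$, the following hold with high probability.*

1. *Suppose that (a) $n\le d\min(m,d)/\ell^C$, or (b) $L\ge2$ and $n\le md/\ell^C$, or (c) $L\ge4$ and $n\le m^{2-\varepsilon}$. Then every minimum $N_\infty$ solution satisfies*
$$N_\infty(\hat\theta)\le\ell^{-A}\qquad\text{and}\qquad\mathrm{err}(\hat\theta)\ge s^*-\ell^{-A}.$$
2. *If $n\ge\ell n_L$, every minimum $N_\infty$ solution has $\mathrm{err}(\hat\theta)\le C(\ell n_L/n)^{1/6}$.*
3. *If $n\ge\ell d$, every minimum $N_2$ solution has $\mathrm{err}(\hat\theta)\le C(\ell d/n)^{1/6}$.*

Part 1 is the substance of the theorem. Parts 2 and 3 follow from standard uniform convergence arguments.

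**Proof Strategy: Cheap Memorization.** We fit *arbitrary* bounded labels with a student whose $N_\infty$ tends to zero. The minimum-norm solution then has a vanishing Lipschitz constant, so it is nearly constant on Gaussian test inputs. The three constructions are Lemmas 5.3, 5.4 and 5.6.

We call the product of the spectral norms of a network's matrices its *cost*, and we allow vector outputs.

**Remark 5.2.** *Costs obey the following rules.*

1. *Under composition, costs at most multiply and the numbers of hidden layers add.*
2. *Running networks of equal depth on separate inputs costs at most the maximum of their costs.*
3. *Adding networks of equal depth on a common input costs at most the sum of their costs.*
4. *Inserting an identity layer after a hidden layer changes neither the function nor the cost.*

**Proof:** Rules 1 and 4 are immediate. For rule 2, normalize all matrices but the last, and form block diagonal matrices. For rule 3, rescale each network so that its first and last matrices have norm $\sqrt{\text{cost}}$ and the others have norm one. Stack the first matrices, concatenate the last ones, and make the rest block diagonal. In rules 2 and 3 the widths add. □

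### One hidden layer

**Lemma 5.3.** *Let $\ell\ge C$ and $D\le n+d$. Let $z_1,\dots,z_n\in\mathbb R^D$ be unit vectors with $|\langle z_i,z_j\rangle|\le1/(10\ell)$ for $i\ne j$, and put $\Lambda^2=\|\sum_iz_iz_i^\top\|_\infty$. If $m\ge\ell^C\Lambda^2$, then any labels $y\in[-1,1]^n$ are fitted exactly by one hidden layer of width $m$, at cost at most $\ell^C\Lambda\sqrt{1+D/m}$.*

**Proof:** Note that $1\le\Lambda^2\le n$. Put $\omega=4\sqrt\ell$, $Q=\lceil2\ell\rceil$ and $q=2Q+2$. Below, $\xi$ and the $\xi_i$ are independent standard Gaussians.

*Step 1: an infinitesimal fit.* Let $\phi(t)=\mathbb E\sigma(t+\xi/\omega)$. Then $0\le\phi'\le1$, and $\phi''$ is the density of $N(0,\omega^{-2})$. Fourier inversion gives $|\phi^{(k)}|\le(\omega\sqrt k)^{k-1}$ for $k\ge2$.

Let $I(s)=\mathbb E[\sin(s\xi)\phi'(\xi)]$. For $0\le s\le\omega$, Gaussian integration by parts gives

$$I'(s)+sI(s)=\mathbb E[\cos(s\xi)\phi''(\xi)]=\frac{\omega\,e^{-s^2/(2+2\omega^2)}}{\sqrt{2\pi(1+\omega^2)}}\ge c.$$

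As $I(0)=0$, we get $I(\omega)\ge c\int_0^\omega e^{(s^2-\omega^2)/2}ds\ge c/\omega$. For $g\sim N(0,I_D)$, define

$$v=I(\omega)^{-1}\sum_iy_i\sin(\omega\langle g,z_i\rangle)\,z_i.$$

For $i\ne j$, the conditional mean of $\sin(\omega\langle g,z_i\rangle)$ given $\langle g,z_j\rangle$ has absolute value at most $e^{-\omega^2(1-\langle z_i,z_j\rangle^2)/2}\le e^{-6\ell}$. Hence

$$\big|\mathbb E[\phi'(\langle g,z_j\rangle)\langle v,z_j\rangle]-y_j\big|\le C\omega ne^{-6\ell}\le1/8. \tag{8}$$

*Step 2: $v$ is small in every direction.* By Gershgorin's theorem, any $q$ of the $z_i$ have Gram matrix at least $I/2$. Expand the sines into exponentials. For $\beta\in\mathbb R^n$ and the standard basis $(e_i)$, this gives

$$\mathbb E\Big(\sum_i\beta_i\sin(\omega\langle g,z_i\rangle)\Big)^q\le2^{-q}\sum_{i_1,\dots,i_q}\sum_{s\in\{\pm1\}^q}\prod_l|\beta_{i_l}|\;e^{-\omega^2|\sum_ls_le_{i_l}|^2/4}=\mathbb E\Big(\sum_i|\beta_i|\cos\frac{\omega\xi_i}{\sqrt2}\Big)^q.$$

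The last sum has independent terms, and its mean is at most $\sqrt ne^{-4\ell}|\beta|\le|\beta|$. By Hoeffding's inequality, its $L^q$ norm is at most $C\sqrt q|\beta|$. Taking $\beta_i=y_i\langle z_i,e\rangle/I(\omega)$, we obtain

$$\|\langle v,e\rangle\|_{L^q}\le V:=C\ell\Lambda\qquad\text{for every unit vector }e. \tag{9}$$

*Step 3: an approximate fit.* Differentiating the Lagrange interpolant of a smooth function $F$ at the nodes $-Qh,\dots,Qh$ gives the central difference formula

$$\Big|F'(0)-\frac1h\sum_{0<|k|\le Q}\alpha_kF(kh)\Big|\le h^{2Q}\sup|F^{(2Q+1)}|,\qquad\alpha_k=\frac{(-1)^{k+1}(Q!)^2}{k\,(Q-k)!\,(Q+k)!}.$$

Here $|\alpha_k|\le1$. Apply this to $F(t)=\phi(\langle g+tv,z_j\rangle)$, with $1/h=3V\omega\sqrt{2Q+1}$. By (9), the expected error is at most $V3^{-2Q}\le1/8$.

Independently draw $k$ uniformly from $\{\pm1,\dots,\pm Q\}$ and $g'\sim N(0,I_D)$. Consider the random neuron

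$$b=g+khv+g'/\omega,\qquad a=2Q\alpha_k/h.$$

Together with (8), we have shown that $|\mathbb E[a\sigma(\langle b,z_j\rangle)]-y_j|\le1/4$. Moreover $|a|\le C\ell^3\Lambda$. Since $QhV\le1$, we also have $\|\langle b,e\rangle\|_{L^q}\le C\sqrt\ell$ for unit $e$, and so $\||b|\|_{L^q}\le C\sqrt{\ell D}$.

Replace $b$ by zero unless $|b|\le C'\sqrt{\ell D}$ and $\max_j|\langle b,z_j\rangle|\le C'\sqrt\ell$. For large $C'$, Markov's inequality bounds the probability of replacement by $(n+1)e^{-q}$. By Cauchy–Schwarz, each mean changes by at most $1/8$.

Now average $S\ge C\ell^8\Lambda^2$ independent copies of the neuron. By Hoeffding's inequality and (4), with positive probability all labels are fitted within $1/2$ and the hidden matrix has squared spectral norm at most $C\ell^2(S+D)$. The output vector has norm at most $C\ell^3\Lambda/\sqrt S$. So the cost is at most $C\ell^4\Lambda\sqrt{1+D/S}$.

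*Step 4: an exact fit.* We first fit any $y'\in\mathbb R^n$ exactly, at the much larger cost $e^{C\ell}\max_i|y_i'|$. Let

$$K(g)_{ij}=\mathbf 1\{\langle g,z_i\rangle>0\}\mathbf 1\{\langle g,z_j\rangle>0\}\langle z_i,z_j\rangle.$$

Then $0\preceq K(g)\preceq\Lambda^2I$. The entries of $\mathbb EK(g)$ are $\rho/4+\rho\arcsin(\rho)/(2\pi)$, where $\rho=\langle z_i,z_j\rangle$. This power series has nonnegative coefficients, and the coefficient of $\rho^{2Q}$ is at least $c/\ell^2$. Entrywise powers of a Gram matrix are positive semidefinite, and here the $2Q$-th power is at least $I/2$ by Gershgorin's theorem. Thus $\mathbb EK(g)\succeq c\ell^{-2}I$.

Take $S'=\lceil C\ell^3\Lambda^2\rceil$ and $\zeta=1/(10nS')$. By (4) and a union bound, there are $g_1,\dots,g_{S'}$ with

$$\sum_sK(g_s)\succeq I,\qquad|\langle g_s,z_i\rangle|>\zeta,\qquad|g_s|^2\le10DS'.$$

Hence the equations $\sum_s\mathbf 1\{\langle g_s,z_i\rangle>0\}\langle v_s,z_i\rangle=y'_i$ have a solution with $\sum_s|v_s|^2\le|y'|^2$. If $v_s\neq0$, the $s$-th term equals

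$$\frac{|v_s|}{\zeta}\Big[\sigma\big(\langle g_s+\zeta v_s/|v_s|,z_i\rangle\big)-\sigma(\langle g_s,z_i\rangle)\Big].$$

This is a network of width $2S'$ with the stated cost.

Finally, apply Step 3 to the rescaled residual $T=\lceil C\ell\rceil$ times, with $S=\lfloor m/(2T)\rfloor$. The costs form a geometric series. The remaining residual is at most $2^{-T}$, so it can be removed at cost at most one. Add these networks using Remark 5.2. □

Suppose that $d\ge\ell^C$ and that the $x_i$ are standard Gaussians in a dimension between $d/2$ and $d$. With high probability,

$$|x_i|^2\ge d/4,\qquad|\langle x_i,x_j\rangle|\le C\sqrt{d\ell}\ \ (i\neq j),\qquad\Big\|\sum_ix_ix_i^\top\Big\|_\infty\le C(n+d).$$

On this event, apply the lemma to $z_i=x_i/|x_i|$ and the labels $y_i/|x_i|$, and use homogeneity. If $m\ge\ell^C(1+n/d)$, one hidden layer fits every $y\in[-1,1]^n$ at the $x_i$ with

$$\text{cost}\le\ell^C\sqrt{(1+n/d)(1/d+1/m)}. \tag{10}$$

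### Two hidden layers

An extra layer raises the input dimension from $d$ to about $m$ at only logarithmic cost.

**Lemma 5.4.** *Let $d\ge\ell^C$ and $m\ge\ell^C(1+n/(m+d))$. With high probability, every $y\in[-1,1]^n$ is fitted exactly by two hidden layers of width $m$, at cost at most $\ell^C\sqrt{1/d+1/m+n/(md)}$.*

**Proof:** For $m\le d$ this follows from (10). Reducing $m$ to $n+d$ changes the bound by at most a constant factor, so assume $d<m\le n+d$. We work on the event above, with $z_i=x_i/|x_i|$.

Let $J=2\lceil2\ell\rceil$. Cut the plane into $2J$ sectors by the rays at angles $\pi l/J$. Let $\psi$ be linear on each sector, with value $(-1)^l$ at the unit vector of the $l$-th ray. On the unit circle it equals $\pm\sin t/\sin(\pi/2J)$, where $t$ is the angle from the bisector of the sector. Hence $|\psi(z)|\le|z|$, and $\mathbb E\psi^2\in[2/3,2]$ under $N(0,I_2)$.

The function $\psi$ is even, and its gradient jumps by $2\cot(\pi/2J)$ across each ray. Subtracting the $J$ functions $\pm\cot(\pi/2J)|\langle e,z\rangle|$ with the same jumps leaves an even linear function, which is zero. So $\psi$ is a sum of $2J$ ReLUs with unit weights and coefficients of size at most $J$.

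Rotation by $\pi/J$ negates $\psi$. Therefore $\psi$ has no angular frequency below $J$, and it is orthogonal to all polynomials of degree below $J$. For a standard Gaussian $2\times d$ matrix $G$ and $i\ne j$, the Hermite expansion gives

$$|\mathbb E\,\psi(Gz_i)\psi(Gz_j)|\le2|\langle z_i,z_j\rangle|^J\le2e^{-2\ell}.$$

Take $D=\lfloor m/(2J)\rfloor$ independent copies of $G$, and put $\Phi(x)=D^{-1/2}(\psi(G_tx))_{t\le D}$. This map has one hidden layer of width at most $m$. Each of the following holds with probability at least $9/10$.

- The stack of the $G_t$ has norm at most $C\sqrt{D+d}$. Then $\Phi$ has cost at most $CJ^2\sqrt{1+d/D}\le C\ell^3$.
- Every $\langle\Phi(z_i),\Phi(z_j)\rangle$ is within $C\sqrt{\ell/D}$ of its mean, by Bernstein's inequality. Then $|\Phi(z_i)|^2\ge1/2$, and the normalized vectors have inner products of size at most $1/(10\ell)$.
- The Gram matrix of the $\Phi(z_i)$ has norm at most $C(1+\ell^2n/D)$. Indeed, the vectors $(\psi(G_tz_i))_{i\le n}$ are independent and have second moment matrix at most $4I$. With probability $0.99$ they all have squared length at most $C\ell n$. Truncate at that length and apply (4).

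Fix a $\Phi$ with all three properties. Apply Lemma 5.3 to the vectors $\Phi(z_i)/|\Phi(z_i)|$, for which $\Lambda^2\le C\ell^3(1+n/m)$. Use the labels $y_i/(|x_i||\Phi(z_i)|)$, which have size $O(d^{-1/2})$. Composing the resulting network with $\Phi$ proves the lemma. □

### Four hidden layers

An $m\times m$ matrix can store $m^2$ bits, but reading a single entry of a unit vector with $m$ equal-sized entries costs a factor $\sqrt m$. We avoid this loss by storing codewords, so that the desired bit can be read from many disjoint groups of entries at once. The groups depend on the input. We move them to fixed positions by a translation, which is an entrywise sign change in the Fourier domain.

**Lemma 5.5.** *For every $0<\varepsilon\le1/2$ there is $C$ with the following property. For every $K\ge2$ and every $Y:\{\pm1\}^K\to\{\pm1\}$, some network with three hidden layers, width at most $K^C2^{(1/2+\varepsilon)K}$ and cost at most $K^C$ maps $(\rho s,\rho)$ to $\rho Y(s)$ for all $s\in\{\pm1\}^K$ and $\rho\ge0$.*

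**Proof:** We use two small networks, each with one hidden layer. The first has constant cost:

$$\mathrm{mul}(z,z')=\tfrac12(|z+z'|-|z-z'|)=\operatorname{sign}(zz')\min(|z|,|z'|). \tag{11}$$

The second multiplies $J$ signs. With $z=\sum_{j\le J}(\rho-\rho s_j)/2$,

$$\rho\,s_1\cdots s_J=\sigma(\rho)-2\sigma(z)-4\sum_{j=1}^{J-1}(-1)^j\sigma(z-j\rho). \tag{12}$$

It has width at most $J+2$ and cost at most $C(J+1)^2$.

*Step 1: encoding.* Let $q$ be the least power of two with $q\ge(4K)^{1/\varepsilon}$. Let $t$ be the least integer with $M:=q^t\ge2^{(1/2+\varepsilon)K}$. Then $t\le K$ and $M\le q2^K\le2^{q/2}$.

Choose an $\mathbb F_2$-subspace $E\subset\mathbb F_q$ with $q/(4t)<|E|\le q/(2t)$. Since $|E|\ge q^{1-\varepsilon}$, the set $\mathbb F_q^t\times E^t$ has at least $M^{2-\varepsilon}\ge2^K$ elements. Reading $s$ as a bit string, fix an $\mathbb F_2$-linear injection $s\mapsto(\alpha,\beta)$ into this set. Also fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$.

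For each $\alpha$, interpolation on the grid $E^t$ gives a polynomial $F_\alpha$ of total degree at most $t(|E|-1)\le q-2$, such that $\chi(F_\alpha(\beta))=Y(s)$ whenever $s\mapsto(\alpha,\beta)$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. So, for every line $\mathcal L$ through the origin of $\mathbb F_q^t$,

$$Y(s)=\prod_{u\in\mathcal L\setminus\{0\}}\chi(F_\alpha(\beta+u)). \tag{13}$$

*Step 2: flattening.* Write $F_\alpha=F^1_\alpha+F^2_\alpha$, where the $F_\alpha^1$ are independent uniform polynomials of total degree at most $q-2$. The family $(F_\alpha^2)$ has the same law. For $\nu=1,2$, let $W^\nu$ be the $M\times M$ matrix with entries $W^\nu_{u\alpha}=\chi(F^\nu_\alpha(u))$. Its columns are independent. The entries of a column are $(q-1)$-wise independent uniform signs, because such polynomials can take arbitrary values at any $q-1$ points.

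Let $H_{uv}=M^{-1/2}\chi(u\cdot v)$. This Hadamard matrix is symmetric and orthogonal. Each entry of $HW^\nu$ has $(q-2)$-th moment at most $q^{(q-2)/2}$. Use Markov's inequality and a union bound over the $2M^2\le2^{q+1}$ entries, and apply (4) to the columns. We can then fix a choice with

$$\max_{v,\alpha}|(HW^\nu)_{v\alpha}|\le16\sqrt q,\qquad\|W^\nu\|_\infty\le C\sqrt{qM},\qquad\nu=1,2. \tag{14}$$

*Step 3: decoding.* One neuron in each layer carries $\rho$.

The first layer makes $2M$ copies of the input, each scaled by $M^{-1/2}$. This linear map has constant norm. Each $\chi(v\cdot\alpha)$ and $\chi(v\cdot\beta)$ is a product of some of the $s_j$. So parallel copies of (12) produce the vectors $\rho He_\alpha$ and $\rho He_\beta$.

For each $\nu$, the second layer applies $M^{-1/2}HW^\nu H$, of norm at most $C\sqrt q$, to the first vector. The result is $\rho M^{-1/2}HW^\nu e_\alpha$. It then applies (11) entrywise against $16\sqrt q\,\rho He_\beta$. By (14), this multiplies the $v$-th entry by $\chi(v\cdot\beta)$. Applying $H$ yields the translated codeword

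$$\big(\rho M^{-1/2}\chi(F_\alpha^\nu(\beta+u))\big)_{u\in\mathbb F_q^t}.$$

For each punctured line, the third layer applies (12) to the $2(q-1)$ entries of the two codewords on that line, with $\rho M^{-1/2}$ in place of $\rho$. The punctured lines are disjoint, and distributing $\rho M^{-1/2}$ to them is a map of norm at most one. By (13), each of the $(M-1)/(q-1)$ outputs equals $\rho M^{-1/2}Y(s)$. Their average times $\sqrt M$ is a linear functional of norm at most $\sqrt q$.

By Remark 5.2, the total cost is at most $q^C$. The width is at most $CqM\le Cq^22^{(1/2+\varepsilon)K}$. □

**Lemma 5.6.** *Fix $A\ge1$ and $0<\varepsilon<1$. Let $\min(d,m)\ge\ell^C$ and $n\le m^{2-\varepsilon}$. With high probability, every $y\in[-1,1]^n$ is fitted exactly by four hidden layers of width $m$, at cost at most $\ell^{-A}$.*

**Proof:** Let $K=\lceil\log_2(400n)\rceil$. Use Lemma 5.5 with $\varepsilon/8$, and let $\Lambda_0\le\ell^C$ be its cost bound. Take $T$ disjoint blocks of $K+1$ input coordinates. The parameter $R$ below, and then $T$, will be chosen as sufficiently large powers of $\ell$.

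On a block $(\xi_0,\dots,\xi_K)$, one hidden layer computes $\rho=|\xi_0|$ and the values $\mathrm{mul}(\xi_0,R\xi_j)$. Call $s=(\operatorname{sign}(\xi_0\xi_j))_{j=1}^K$ the *address* of the sample in this block. It is uniformly distributed. Call the sample *clear* if $R|\xi_j|\ge|\xi_0|$ for all $j$. In that case the layer outputs $(\rho s,\rho)$. In every case its output has length at most $\rho\sqrt{K+1}$.

Follow this layer by the network of Lemma 5.5. Choose $Y(s)=\operatorname{sign}(y_i)$ whenever $i$ is the only sample with address $s$, where $\operatorname{sign}(0)=1$. At sample $i$, the output differs from $\operatorname{sign}(y_i)\rho$ by at most

$$Z=2\rho\,\mathbf 1\{\text{address shared}\}+(1+\Lambda_0\sqrt{K+1})\,\rho\,\mathbf 1\{\text{not clear}\}.$$

The two events have probability at most $1/400$ and $K/R$. By Cauchy–Schwarz, we can choose $R\le\ell^C$ so that $\mathbb EZ\le0.11$. Also $\mathbb E\rho=\sqrt{2/\pi}$.

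For fixed $i$, the pairs $(\rho,Z)$ are independent across blocks and have sub-Gaussian norm at most $\ell^C$. They do not depend on $y$. So for large $T$, with high probability and simultaneously for all $y$, the average $g$ of the $T$ block outputs satisfies

$$1/2\le\operatorname{sign}(y_i)\,g(x_i)\le1\qquad\text{for all }i.$$

In particular $|y_i-g(x_i)/2|\le3/4$. The blocks have separate inputs, and averaging has norm $T^{-1/2}$. Hence $g$ costs at most $\ell^C/\sqrt T$, which is below $\ell^{-A}/4$ for large $T$.

Repeat on the rescaled residual $\lceil10\ell\rceil$ times. The total cost is at most $\ell^{-A}/2$. The total width is at most

$$\ell^Cn^{1/2+\varepsilon/8}\le\ell^Cm^{1-\varepsilon/4}\le m/2.$$

The residual is now at most $e^{-2\ell}$. Since $n/m\le m^{1-\varepsilon}$, Lemma 5.4 removes it with the remaining width, at cost at most $\ell^C\sqrt n\,e^{-2\ell}\le\ell^{-A}/2$. □

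**Proof of Theorem 5.1:** With high probability $\max_i|y_i|\le C\sqrt\ell$. In cases (a), (b) and (c), apply (10), Lemma 5.4 and Lemma 5.6 (with $A+1$), respectively, and insert identity layers as needed. This gives $N_\infty(\hat\theta)\le\ell^{-A}$. The student is $N_\infty(\hat\theta)$-Lipschitz, so by the Gaussian Poincaré inequality its standard deviation is at most $\ell^{-A}$. The triangle inequality for standard deviations proves part 1.

For part 2, normalize so that $\|B_l\|_\infty\le1$ and $|a|\le C$. First fix $B_1,\dots,B_{L-1}$. They define a 1-Lipschitz feature map $\varphi$ with $\mathbb E|\varphi(x)|^2\le d$. Let

$$Z_\varphi=\sup_{a,B_L}\Big(\mathbb E|f-f^*|-\frac1n\sum_i|f(x_i)-y_i|\Big).$$

The rows $b_j$ of $B_L$ satisfy $\sum_j|a_j||b_j|\le C\sqrt{\operatorname{rank}B_L}$. Symmetrization and contraction therefore give $\mathbb EZ_\varphi\le C\sqrt{n_L/n}$. Also, $Z_\varphi$ is a $C/\sqrt n$-Lipschitz function of the Gaussian sample.

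The first $L-1$ matrices have a $1/(nd)$-net in spectral norm with at most $(3nd)^{n_L}$ elements. Moving to the net changes $f(x)$ by at most $C|x|/(nd)$. Gaussian concentration and a union bound show that, with high probability, $h=f(\cdot;\hat\theta)-f^*$ satisfies

$$\|h\|_{L^1}\le C\sqrt{\ell n_L/n}.$$

As $h$ is $C$-Lipschitz, $\|h\|_{L^4}\le|\mathbb Eh|+C\le C$. Hölder's inequality $\|h\|\le\|h\|_{L^1}^{1/3}\|h\|_{L^4}^{2/3}$ proves part 2.

For part 3, the class $\{N_2\le C\}$ has empirical Rademacher complexity at most $Cn^{-1}(\sum_i|x_i|^2)^{1/2}$ at every width [Golowich et al., 2018, Theorem 1]. The same argument applies, with no net. □

**Remark 5.7.** *Part 1 has three further consequences.*

1. *For $L\ge4$, cases (b) and (c) together cover $n\le(md+m^2)^{1-\varepsilon}$. The number of parameters is of order $md+m^2$.*
2. *Tuning a penalty does not help. A global minimizer of the empirical risk plus any strictly increasing function of $N_\infty$ has norm at most $N_\infty(\hat\theta)$, so it obeys the same lower bound.*
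3. *The proof uses only that the labels are bounded by a power of $\ell$. It applies to any square-integrable target with such labels.*

## 6 Learning curve of the one-hidden-layer student

A one-hidden-layer student does learn once $n\gg d^2$. It still moves part of each label onto neurons orthogonal to the teacher, because these add little to $\|B_1\|_p$ when $p>2$. The next theorem measures the resulting error.

**Theorem 6.1.** *Fix the teacher, $L=1$ and $2<p\le\infty$. Let $\gamma$ be as in Section 4, and put $E_p=d\,(d/n)^\gamma$. The following hold for every minimum $N_p$ solution.*

1. *If $d\ge r+2$ and $m\ge m_0+n$, then $\mathrm{err}(\hat\theta)>0$ almost surely.*
2. *If $d\ge\ell^C$ and $m\ge2d+\ell^Cn/d$, then $\mathrm{err}(\hat\theta)\ge\ell^{-C}\min(1,E_p)$ with high probability.*
3. *If $n\ge\ell^Cd$, then $\mathrm{err}(\hat\theta)\le\ell^C(E_p+d/n)$ with high probability.*

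**Proof:** *Lower bounds.* By Proposition 4.2, write the teacher with $|a^*|=N^*$ and $\|B^*\|_p=1$. Suppose that a network $(a',B')$ of width at most $m-m_0$ fits the labels, has its weights in $U^\perp$, and satisfies $\|B'\|_\infty\le1$ and $|a'|\le J$.

For $0<t\le1/2$, let $s=(t/4d)^{1/p}$. The student with output weights $((1-t)a^*,\,ta'/s)$ and hidden rows $(B^*;\,sB')$ interpolates. Its two row spaces are orthogonal, so

$$N_p^2\le\big((1-t)^2N^{*2}+t^2J^2/s^2\big)(1+t/4).$$

Take $t=\min\{1/2,\ c(d^{2/p}J^2)^{-\gamma}\}$. Then $tJ^2/s^2\le N^{*2}/4$, and the right side is at most $N^{*2}(1-t)$. Inequality (6) with $\tau=0$ gives

$$\mathrm{err}(\hat\theta)\ge c\,(N^*-N_p(\hat\theta))\ge ct. \tag{15}$$

In part 1, the projections $z_i$ of the inputs onto $U^\perp$ are almost surely nonzero and pairwise non-parallel. The functions $w\mapsto\sigma(\langle w,z_i\rangle)$ have their gradient jumps on distinct hyperplanes, so they are linearly independent. Hence $n$ neurons in $U^\perp$ fit the labels with some finite $J$, and $t>0$.

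In part 2, apply (10) in $U^\perp$. It gives $J\le\ell^C\sqrt{n+d}/d$. Since $(2-2/p)\gamma=\gamma+1$, inequality (15) is the claimed bound.

*Upper bound.* Let $\mathcal A$ consist of the functions

$$x\mapsto s^{-1}\big[\sigma(\langle u+sv,x\rangle)-\sigma(\langle u,x\rangle)\big],$$

where $|v|\le1$, $u\in\{0,\pm u_1,\dots,\pm u_{m_0}\}$ and $s\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Each is bounded in absolute value by $|\langle v,x\rangle|$. Let $\mathcal H$ be the convex hull of $\pm\mathcal A$.

By homogeneity, moving the inputs radially to the sphere of radius $\sqrt d$ changes neither zeros nor $L^2$ norms. On that sphere, functions in $\mathcal H$ are bounded by $\sqrt d$. Contraction for each of the $O(\ell)$ pairs $(u,s)$ bounds the worst-case Rademacher complexity $\mathcal R$ of $\mathcal H$ by $C\ell\sqrt{d/n}$.

We use Theorem 1 of Srebro et al. [2010] for the squared loss. If a class is bounded by $\sqrt b$, then with probability $1-\delta$ each member that vanishes on the sample has squared $L^2$ norm at most $C(\mathcal R^2\log^3n+b\log(1/\delta)/n)$. Thus, with high probability,

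$$g\in\mathcal H,\ \ g(x_1)=\dots=g(x_n)=0\quad\Longrightarrow\quad\|g\|\le C\ell^{5/2}\sqrt{d/n}. \tag{16}$$

Let $h=f(\cdot;\hat\theta)-f^*$. For $1/n\le\tau\le1$, put $\Gamma=\tau+d\tau^\gamma+\|h\|$. Since $N_p(\hat\theta)\le N^*$, the right side of (6) is at most $C\Gamma$.

Call a neuron *near* if $\delta(w_j)\le\delta_0:=\min_k|u_k|_P/2$, and *far* otherwise. Near neurons have $|w_j|_P\ge\delta_0$. By (5), (6) and Cauchy–Schwarz,

$$\sum_{\rm far}\mu_j\le\frac{C\Gamma}{\sqrt\tau},\qquad\sum_{\rm near}\mu_j\le C,\qquad\sum_{\rm near}\mu_j\delta(w_j)\le C\sqrt\Gamma\le\frac{C\Gamma}{\sqrt\tau}.$$

For a far neuron, $\sigma(\langle w_j,\cdot\rangle)$ belongs to $\mathcal A$. For a near neuron, it equals some $\sigma(\langle\pm u_k,\cdot\rangle)$ plus $s$ times an element of $\mathcal A$, with $s\le2\delta(w_j)+1/n$. Therefore $h=h_0+h_1$, where $h_1\in(C\Gamma/\sqrt\tau)\mathcal H$ and $h_0$ lies in the span of the functions $\sigma(\langle\pm u_k,\cdot\rangle)$.

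We have $\|h_0\|\le\|h\|+\|h_1\|\le C\Gamma/\sqrt\tau$. The span is a finite-dimensional space that does not depend on $d$, so equivalence of norms gives $h\in(C\Gamma/\sqrt\tau)\mathcal H$.

Choose $\tau=C'\ell^5d/n$ with $C'$ large. Since $h$ vanishes on the sample, (16) gives $\|h\|\le\Gamma/2$. This means $\|h\|\le\tau+d\tau^\gamma$, which proves part 3. □

**Remark 6.2.** *Under the conditions of part 2, the two bounds match in the following ranges.*

1. *For the spectral norm, $\mathrm{err}(\hat\theta)^2$ equals $(d^2/n)^2$ up to logarithmic factors whenever $n\ge d^2$.*
2. *For finite $p$, it equals $(d^{2-2/p}/n)^{2p/(p-2)}$ up to logarithmic factors when $d^{2-2/p}\le n\le d^{p/2}$. For larger $n$ the lower bound still holds, but our upper bound does not match it.*

## 7 Conclusion

We studied minimum spectral norm interpolation for bias-free ReLU students on high-dimensional Gaussian inputs. With infinite data, a one-hidden-layer student specializes just as it does under the $l_2$ norm. With finite data, it is cheaper to memorize part or all of each label. The sample threshold is about $d\min(m,d)$ for one hidden layer and $md$ for two. From four hidden layers on, it is nearly the number of parameters. So the spectral norm alone cannot explain generalization of over-parameterized deep networks, even for a single-neuron teacher. If a spectral optimizer generalizes in this regime, it does so without reaching the minimum-norm solution.

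Several questions remain. For three hidden layers, we only place the threshold between $md$ and $md+m^2$. For finite $p$, the learning curve beyond $n=d^{p/2}$ is not determined. We also have not treated mixed geometries, in which the first and last layers use a different norm from the others.
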